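# Multi-item lot-sizing with joint set-up costs, constant capacities and backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the lot-sizing problem in which $m$ items share batches of constant size $C$ over $T$ periods, every batch incurs a set-up cost, and the number of batches per period is bounded. Anily, Tzur and Wolsey solved it by a linear program of size $O(mT^2)$ when backlogging is forbidden and the storage costs are nonspeculative and rank the items in the same way in every period. We allow backlogging. If the storage and backlogging costs are nonspeculative and follow one common ranking, we show that a combinatorial algorithm solves the problem in strongly polynomial time, for arbitrary $m$ and $C$ and time-varying costs. This follows from a characterization of the cost matrices for which, whatever the demands, the optimal supply cost is $L^\natural$-convex in the cumulative numbers of batches. Under the same cost conditions, with integer demands and capacity and $k$ items that may be backlogged, we give a tight linear program of size $O(mT^2+kT\min\{C,(T+1)^{2k}\})$. The case $k=0$ is the earlier bound. Neither cost condition can be dropped unless $\mathcal P=\mathcal{NP}$. In particular the problem is $\mathcal{NP}$-hard when the two kinds of cost may rank the items differently, even with time-invariant costs and $C=3$.

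**Keywords** Multi-item lot-sizing · Joint set-up cost · Backlogging · Discrete convexity · Extended formulation

## 1 Introduction

This paper concerns the planning of several items that are produced, or shipped, in common batches. A batch holds at most $C$ units in total and has a fixed cost that depends on the period. Demand can be met early, at a storage cost, or late, at a backlogging cost. The aim is to choose the number and contents of the batches in each period at least total cost.

Anily, Tzur and Wolsey [2] showed that, without backlogging and under two conditions on the storage costs, the problem is solved by a linear program with $O(mT^2)$ constraints and variables, where $m$ is the number of items and $T$ the number of periods. Their treatment of backlogging needs an unlimited batch size, time-invariant costs, and backlogging costs proportional to the storage costs. They show by an example that their relaxation can fail without proportionality.

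We remove all three restrictions. As usual, unit production costs are absorbed into the unit storage costs $h^i_t$ and the unit backlogging costs $b^i_t$. The value $b^i_t=+\infty$ forbids backlogging of item $i$ at the end of period $t$. Our assumptions are:

(i) *Nonspeculative* costs: $h^i_t\ge0$ and $b^i_t\ge 0$ for all $i,t$.

(ii) *Common ranking*: the items can be indexed so that $h^i_t\ge h^{i+1}_t$ and $b^i_t\ge b^{i+1}_t$ for all $i<m$ and all $t$.

With $b\equiv+\infty$ these are exactly the conditions of [2].

Under (i) and (ii) we show that the capacitated problem with backlogging is solvable in strongly polynomial time. We know of no earlier polynomial algorithm for it, even for two items with different costs. The proof applies to any matrix of supply costs satisfying two local conditions, and these conditions are necessary and sufficient for the discrete convexity on which the proof rests. Under (i) and (ii) we also derive a tight linear program. It has polynomial size if $C$ is polynomially bounded or if the number of items that may be backlogged is fixed, and size $O(mT^2)$ if there are no such items.

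For a single item, constant capacity lot-sizing is well understood. Florian and Klein [5] gave a polynomial algorithm, Pochet and Wolsey [16] gave tight formulations for nonspeculative costs, and Van Vyve [18,19] gave formulations and algorithms with backlogging.

For several items, Anily and Tzur [1] gave a dynamic program for time-invariant costs that is polynomial for fixed $m$. Even et al. [4] gave one for ranked storage costs that allows time-varying capacities when the demands are polynomially bounded. With general nonspeculative storage costs the problem is strongly $\mathcal{NP}$-hard. Levi et al. [9] proved this and gave a 2-approximation, and Li [10] gave a 10-approximation for time-varying capacities. None of these multi-item results allows backlogging. Paul and Williamson [15] solve capacitated facility location with Monge costs and polynomially bounded demands, but item-dependent storage and backlogging costs need not be Monge.

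We use the theory of $L^\natural$-convex functions in Murota [12], and the extended formulations of Conforti et al. [3] for mixed integer dual network sets. Two recent papers are close in method. Yu and Küçükyavuz [20] use $L^\natural$-convexity to describe convex hulls, including those of mixing sets. Zambelli [21] uses discrete convexity to solve mixed integer dual network problems in strongly polynomial time. Our contribution is to show that the joint set-up problem has these structures, and to determine for which costs the convexity holds.

Section 2 contains the characterization, the algorithm and a convex hull description. Section 3 gives the linear program. In Sect. 4 we prove that the problem is hard without (i) or without (ii). We end with some extensions and open questions.

## 2 The multi-item joint set-up problem with backlogging

Besides $m,T,C,h^i_t$ and $b^i_t$, the data are as follows.

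- $d^i_t\ge0$ is the demand for item $i$ in period $t$.
- $q_t$ is the cost of a batch in period $t$.
- $v_t\in\mathbb Z_+$ is the largest number of batches allowed in period $t$.

All finite data are rational, and units are chosen so that $C$ and the demands are integers. The variables $x^i_t,s^i_t,r^i_t$ are the production, stock and backlog of item $i$, and $y_t$ is the number of batches. The problem $FAM\text{-}B$ is

$$\min\ \sum_{i=1}^m\sum_{t=1}^{T-1}(h^i_ts^i_t+b^i_tr^i_t)+\sum_{t=1}^Tq_ty_t \tag{1}$$

$$s^i_{t-1}-r^i_{t-1}+x^i_t=d^i_t+s^i_t-r^i_t\quad\text{for all } i,t \tag{2}$$

$$\sum_{i=1}^m x^i_t\le Cy_t\quad\text{for all } t \tag{3}$$

$$s^i_0=r^i_0=s^i_T=r^i_T=0\quad\text{for all } i \tag{4}$$

$$x,s,r\ge0,\quad 0\le y\le v,\quad y\in\mathbb Z^T, \tag{5}$$

with the convention $\infty\cdot0=0$. Under (i) and (ii) it is denoted $FAM^*\text{-}B$. With nonspeculative costs a final stock is useless. A final backlog can be permitted by appending a period with free batches.

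It is convenient to work with a more general model. There is a set $J$ of *orders*. Order $j$ has a quantity $d_j\in\mathbb Z_+$ and a unit cost $c_j(u)\in\mathbb Q\cup\{+\infty\}$ of being supplied from period $u$, finite for at least one $u$. For vectors $y$ and $z$, capital letters denote cumulative sums: $Y_t=y_1+\dots+y_t$ and $Y_0=0$. For $Z\in\mathbb Z^T$ let

$$G(Z)=\min\Big\{\sum_{j,u}c_j(u)\xi_{ju}:\ \sum_u\xi_{ju}=d_j\ \text{ for all } j,\ \ \sum_j\xi_{ju}\le z_u\ \text{ for all } u,\ \ \xi\ge0\Big\},$$

with $G(Z)=+\infty$ if there is no solution of finite cost. Put $F(y)=G(CY)$. The general problem is

$$\min\{F(y)+qy:\ 0\le y\le v,\ y\in\mathbb Z^T\}. \tag{6}$$

Under (i), decomposing the flow (2) into paths shows that $FAM\text{-}B$ is the case of (6) with one order for each pair $(i,t)$, of quantity $d^i_t$ and cost

$$c_{it}(u)=\sum_{l=u}^{t-1}h^i_l\ \ \text{ if } u\le t,\qquad c_{it}(u)=\sum_{l=t}^{u-1}b^i_l\ \ \text{ if } u>t. \tag{7}$$

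We consider two conditions on the costs.

**(V)** *Valley condition.* For every order $j$ and all $t_1<t_2<t_3$, we have $c_j(t_2)\le\max\{c_j(t_1),c_j(t_3)\}$.

**(X)** *Exchange condition.* For all orders $j\ne j'$ and all $t_1<t_2<t_3<t_4$ such that $c_j(t_1),c_{j'}(t_2),c_j(t_3),c_{j'}(t_4)$ are finite, there exist $u\in\{t_1,t_3\}$ and $u'\in\{t_2,t_4\}$ with

$$c_j(u')+c_{j'}(u)\le c_j(u)+c_{j'}(u'). \tag{8}$$

**Observation 1** *Suppose that all costs are finite and that, for any two orders, the difference $\delta=c_j-c_{j'}$ or its negative has the valley property. Then* (X) *holds.*

Indeed (8) reads $\delta(u')\le\delta(u)$. In the first case $\delta(t_2)\le\max\{\delta(t_1),\delta(t_3)\}$, and in the second $\min\{\delta(t_2),\delta(t_4)\}\le\delta(t_3)$.

**Observation 2** *Under* (i) *and* (ii), *the costs* (7) *satisfy* (V) *and* (X).

*Proof* Condition (V) follows from (i). For (X), suppose first that $b$ is finite. The increment $c_{it}(u+1)-c_{it}(u)$ equals $-h^i_u$ for $u<t$ and $b^i_u$ for $u\ge t$. If $i\le i'$, the corresponding increment of $c_{i't'}$ lies in $[-h^{i'}_u,b^{i'}_u]\subseteq[-h^i_u,b^i_u]$. So $c_{it}-c_{i't'}$ is nonincreasing up to $t$ and nondecreasing afterwards, and Observation 1 applies.

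In general, replace the infinite $b^i_t$ by a large number $M$, which preserves (ii). Given orders and periods as in (X), one pair $(u,u')$ satisfies (8) for arbitrarily large $M$. The right-hand side does not depend on $M$. Hence neither does the left-hand side, and (8) holds for the original costs. □

A function $g:\mathbb Z^T\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, is *$L^\natural$-convex* if

$$g(Z)+g(Z')\ \ge\ g\Big(\Big\lceil\frac{Z+Z'}2\Big\rceil\Big)+g\Big(\Big\lfloor\frac{Z+Z'}2\Big\rfloor\Big)\quad\text{for all } Z,Z'. \tag{9}$$

We need four known facts about such a function $g$. They are in [12, Chap. 7], except for the bound in (L4), which is in Murota and Shioura [13].

**(L1)** Adding a convex function of one coordinate, or of the difference of two coordinates, preserves $L^\natural$-convexity. So does passing to $Y\mapsto g(CY)$. The added function may take the value $+\infty$, and in each case the result must be finite somewhere.

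**(L2)** If $\bar Z$ minimizes $g$ over $C\mathbb Z^T$ and $g(\bar Z)$ is finite, then some minimizer $Z$ of $g$ over $\mathbb Z^T$ satisfies $\|Z-\bar Z\|_\infty\le T(C-1)$.

**(L3)** The function $Y\mapsto\int_0^1g(\lfloor Y+\tau\mathbf 1\rfloor)\,d\tau$ is convex on $\mathbb R^T$.

**(L4)** If $g(Y)$ is finite, the set functions $A\mapsto g(Y+\chi_A)$ and $A\mapsto g(Y-\chi_A)$ are submodular, where $\chi_A$ is the incidence vector of $A$. Steepest descent moves to the best point $Y\pm\chi_A$ as long as this is an improvement. Started at $Y^0$ with $g(Y^0)$ finite, it stops at a minimizer after at most $2\|Y^0-\hat Y\|_\infty$ moves, where $\hat Y$ is any minimizer.

The main step is the following lemma. Its proof superposes two solutions, uncrosses them, and separates them again by parity. Splitting a merged list into odd and even positions is the sorting operation known from alcoved polytopes, see Lam and Postnikov [8].

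**Lemma 1** *If* (V) *and* (X) *hold, then $G$ is $L^\natural$-convex.*

*Proof* Let $G(Z)$ and $G(Z')$ be finite. Create $z_u+z'_u$ *slots* for each period $u$, and number all the slots $1,2,\dots$ in nondecreasing order of period. Split each order $j$ into $d_j$ *units*.

A *configuration* gives each unit a pair of slots, with no slot used twice. A unit of order $j$ whose slots lie in periods $u$ and $u'$ costs $c_j(u)+c_j(u')$. The two transportation problems have integer optimal solutions, and together these form a configuration of cost $G(Z)+G(Z')$. Among the configurations of least cost, choose one that minimizes

$$\Phi=\sum\sqrt{\sigma'-\sigma},$$

where the sum runs over its pairs $\sigma<\sigma'$.

First we show that no unused slot lies between the two slots of a pair. Suppose that $\sigma_1<\sigma_2<\sigma_3$, where $\{\sigma_1,\sigma_3\}$ is a pair and $\sigma_2$ is unused. For the unit concerned, $\sigma_2$ costs no more than the dearer of $\sigma_1$ and $\sigma_3$. This is (V) if the three periods are distinct, and is trivial otherwise. Replacing the dearer slot by $\sigma_2$ does not increase the cost and decreases $\Phi$, a contradiction.

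Next we show that no two pairs cross. Suppose that $\sigma_1<\sigma_2<\sigma_3<\sigma_4$, where $\{\sigma_1,\sigma_3\}$ and $\{\sigma_2,\sigma_4\}$ are pairs. The two units can then trade one slot each without increasing the cost. If they belong to the same order, any trade will do. If two consecutive slots among the four lie in the same period, trade those. Otherwise apply (X).

After the trade the pairs are either $\{\sigma_1,\sigma_2\},\{\sigma_3,\sigma_4\}$ or $\{\sigma_1,\sigma_4\},\{\sigma_2,\sigma_3\}$. In the first case both lengths have decreased. In the second the sum of the lengths is unchanged and the larger length has increased. As the square root is increasing and strictly concave, $\Phi$ decreases in both cases, again a contradiction.

It follows that the slots strictly inside any pair are paired among themselves, so their number is even. Hence every unit has one odd and one even slot. The odd slots therefore supply all the orders, and so do the even slots. Periods $1,\dots,t$ contain $\lceil(Z_t+Z'_t)/2\rceil$ odd slots and $\lfloor(Z_t+Z'_t)/2\rfloor$ even slots. The two solutions together cost at most $G(Z)+G(Z')$, which proves (9). □

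For $Y\in\mathbb Z^T$ let $f(Y)=F(y)$ if $0\le y\le v$, and $f(Y)=+\infty$ otherwise. We can now prove the main results.

**Theorem 2** *Fix $C$ and the costs $c_j(u)$. The function $f$ is $L^\natural$-convex for all quantities $d$ and bounds $v$ for which* (6) *is feasible if and only if* (V) *and* (X) *hold.*

*Proof* Sufficiency follows from Lemma 1 and (L1). For necessity take $v=(1,\dots,1)$, and let $e_t$ denote the $t$-th unit vector.

Suppose that (V) fails for $j$ at $t_1<t_2<t_3$. Set $d_j=C$ and all other quantities to zero. For $y=e_{t_1}+e_{t_2}$ and $y'=e_{t_3}$, the left-hand side of (9) is $C(c_j(t_1)+c_j(t_3))$. The two rounded points have batch vectors $e_{t_1}+e_{t_3}$ and $e_{t_2}$. So the right-hand side is $C(\min\{c_j(t_1),c_j(t_3)\}+c_j(t_2))$, which is larger.

Suppose that (X) fails for $j,j'$ at $t_1<t_2<t_3<t_4$. Set $d_j=d_{j'}=C$ and all other quantities to zero. For $y=e_{t_1}+e_{t_2}$ and $y'=e_{t_3}+e_{t_4}$, the left-hand side of (9) is at most

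$$C\big(c_j(t_1)+c_{j'}(t_2)+c_j(t_3)+c_{j'}(t_4)\big).$$

The rounded points have batch vectors $e_{t_1}+e_{t_3}$ and $e_{t_2}+e_{t_4}$. At each of them, if its cost is finite, some optimal solution gives one whole batch to each order. Taken together, two such solutions arise from the displayed assignment by one exchange as in (8). Every such exchange strictly increases the cost, so (9) fails. □

Under (V), the periods from which an order can be supplied at finite cost form an interval. Let $\Delta_{tl}$ be the total quantity of the orders whose interval lies in $[t,l]$. By Hall's theorem, $f(Y)$ is finite exactly when $y$ is an integer point of

$$\Pi=\Big\{y\in\mathbb R^T:\ 0\le y\le v,\ \ \sum_{u=t}^ly_u\ge\lceil\Delta_{tl}/C\rceil\ \text{ for } 1\le t\le l\le T\Big\}.$$

In the variables $Y$, these are difference constraints with integer right-hand sides.

**Theorem 3** *Under* (V) *and* (X), *problem* (6) *can be solved by one transportation problem followed by $O(T)$ submodular function minimizations over at most $T$ elements, in which each function value is given by a transportation problem. Thus, with rounding counted as an elementary operation, it has a strongly polynomial combinatorial algorithm.*

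*Proof* We may assume that $q\ge0$. Indeed $F$ is nonincreasing, so if $q_t<0$ we can solve the problem with $q_t=0$ and then raise $y_t$ to $v_t$.

Define $g(Z)=G(Z)+qz/C$ if $0\le z\le Cv$, and $g(Z)=+\infty$ otherwise. Then (6) is the minimization of $g(CY)$ over $Y\in\mathbb Z^T$. By Lemma 1 and (L1), both $g$ and $Y\mapsto g(CY)$ are $L^\natural$-convex.

Solve the transportation problem with capacities $Cv_u$ and unit costs $c_j(u)+q_u/C$. If it is infeasible, so is (6). Otherwise let $z^*_u$ be the amount supplied from period $u$ in an integer optimal solution. Then $Z^*$ minimizes $g$. The vector $y^0$ with $y^0_u=\lceil z^*_u/C\rceil$ is feasible for (6), and $\|Y^0-Z^*/C\|_\infty\le T$.

To locate an optimal solution of (6) we use a perturbation, as in Moriguchi and Tsuchimura [11]. For $\varepsilon>0$ the function $g(Z)+\varepsilon\|Z-Z^*\|_1$ is $L^\natural$-convex, and $Z^*$ is its only minimizer. Let $C\hat Y$ minimize it over $C\mathbb Z^T$. The domain is finite, so $\hat Y$ is optimal for (6) when $\varepsilon$ is small. By (L2), $\|C\hat Y-Z^*\|_\infty\le T(C-1)$. Hence $\|Y^0-\hat Y\|_\infty\le2T$.

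By (L4), steepest descent from $Y^0$ solves (6) in at most $4T$ moves. Each move, and the final optimality test, takes two submodular minimizations. The sets $A$ for which $Y+\chi_A$, or $Y-\chi_A$, is feasible form a lattice family. This family is described explicitly by the constraints of $\Pi$ that are tight at $Y$. Submodular minimization over such a family [17, Sect. 49.3] and the transportation problem [14] both have strongly polynomial combinatorial algorithms. □

We turn to the convex hull of

$$X=\{(y,\eta)\in\mathbb Z^T\times\mathbb R:\ 0\le y\le v,\ \eta\ge F(y)\}.$$

For $y\in\mathbb R^T$ and $0\le\tau<1$, let $y^\tau_t=\lfloor Y_t+\tau\rfloor-\lfloor Y_{t-1}+\tau\rfloor$.

**Observation 3** *For fixed $\tau\in[0,1)$, the map $a\mapsto\lfloor a+\tau\rfloor$ fixes the integers and preserves every inequality $a-a'\le\gamma$ with $\gamma$ integer. Moreover $\int_0^1\lfloor a+\tau\rfloor\,d\tau=a$.*

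**Theorem 4** *Under* (V) *and* (X),

$$\operatorname{conv}(X)=\Big\{(y,\eta):\ y\in\Pi,\ \ \eta\ge\int_0^1F(y^\tau)\,d\tau\Big\}, \tag{10}$$

*and the separation problem for $\operatorname{conv}(X)$ is solvable in polynomial time.*

*Proof* The right-hand side contains $X$, and it is convex by Theorem 2 and (L3). Conversely, let $y\in\Pi$. By Observation 3 the vectors $y^\tau$ are integer points of $\Pi$ with average $y$. At most $T+1$ of them are distinct. Hence every point of the right-hand side lies in $\operatorname{conv}(X)$.

The minimum of $qy+\lambda\eta$ over $X$ is found by Theorem 3 if $\lambda>0$, and by linear programming over $\Pi$ if $\lambda=0$. If $\lambda<0$ and $X\neq\emptyset$ it is $-\infty$. Polynomial optimization implies polynomial separation [7]. □

The hyperplanes on which a sum $y_t+\dots+y_l$ is an integer cut $\Pi$ into simplices with integer vertices. On each simplex the integral in (10) is the linear interpolation of $F$. So $\operatorname{conv}(X)$ is described by the constraints of $\Pi$ and one inequality for each maximal simplex.

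Combining these theorems with Observation 2 gives the result for lot-sizing.

**Corollary 5** *$FAM^*\text{-}B$ is solvable in strongly polynomial time, for any number of items and any $C$. The convex hull of the pairs (batch vector, upper bound on the storage and backlogging cost) is given by* (10).

## 3 A tight linear program

In this section we assume (i) and (ii). Let $k$ be the number of items with $b^i_t<\infty$ for some $t<T$. By (ii) these are the last $k$ items. Put $m_0=m-k$, $d^i_{1t}=\sum_{u\le t}d^i_u$ and $D^i_{1t}=\sum_{j\le i}d^j_{1t}$, where empty sums are zero.

For $1\le i\le m+1$ and $0\le t\le T$, introduce

$$P^i_t=CY_t-\sum_{j<i}\sum_{u\le t}x^j_u,$$

the capacity of the first $t$ periods that is not used by items $1,\dots,i-1$. Let $n^i_t$ be the net stock, with cost $\varphi^i_t(n)=h^i_t\max\{n,0\}+b^i_t\max\{-n,0\}$. For fixed $y$ we obtain the relaxation

$$\min\ \sum_{i=1}^m\sum_{t=1}^{T-1}\varphi^i_t(n^i_t) \tag{11}$$

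$$n^i_t=P^i_t-P^{i+1}_t-d^i_{1t}\quad\text{for } 1\le i\le m,\ 1\le t\le T \tag{12}$$

$$P^i_t\ge P^i_{t-1}\quad\text{for } 1\le i\le m+1,\ 1\le t\le T \tag{13}$$

$$P^1_t=CY_t,\quad P^i_0=0,\quad n^i_T=0\quad\text{for all } i,t. \tag{14}$$

Writing $w^i_t=P^i_t-P^i_{t-1}$, the only constraints that have been dropped are $x^i_t=w^i_t-w^{i+1}_t\ge0$. This is modelled on the surrogate relaxation of [2]. The difference is that costs are still charged to the individual items, and not to aggregates.

We define the following sets of residues modulo $C$. For $1\le i\le m_0+1$,

$$\Theta^i=\{-D^{i-1}_{1l}:\ 0\le l\le T\},$$

and for $m_0+2\le i\le m+1$,

$$\Theta^i=\Big\{-D^{m_0}_{1l}-\sum_{j=m_0+1}^md^j_{1\alpha_j}+\sum_{j=m_0+2}^md^j_{1\beta_j}:\ 0\le l,\alpha_j,\beta_j\le T\Big\}.$$

These sets have at most $\min\{C,T+1\}$ and $\min\{C,(T+1)^{2k}\}$ elements respectively. Note that $\Theta^1=\{0\}$.

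**Lemma 6** *For $y\in\mathbb Z^T_+$, the optimal value of* (11)–(14) *is $F(y)$. If it is finite, it is attained by an integer $P$ with $P^i_t\bmod C\in\Theta^i$ for all $i,t$.*

*Proof* The proof has four steps.

*Step 1: the relaxation is exact.* A solution is a flow on a grid with nodes $(i,t)$, $1\le i\le m$, $1\le t\le T$. The amount $w^i_t\ge0$ enters $(i,t)$ from above, with $w^1_t=Cy_t$. The amount $w^{m+1}_t$ leaves the grid below $(m,t)$ as unused capacity. The amount $n^i_t$ moves from $(i,t)$ to $(i,t+1)$, or backwards if it is negative, and node $(i,t)$ has demand $d^i_t$.

This flow is acyclic, so it decomposes into paths. A path from period $u$ to the demand at $(i,t)$ uses only rows $1,\dots,i$, and must cross every gap between $u$ and $t$ in the direction from $u$ to $t$. By (i) and (ii) it costs at least $c_{it}(u)$ per unit. This is the cost of the *straight* path, which descends column $u$ and then follows row $i$. A path of unused capacity costs at least $0$, the cost of the straight path down its first column. Straightening all paths gives a solution with $x\ge0$ and no larger cost. So the optimal value is $F(y)$.

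*Step 2: choice of an optimal solution.* The solutions of finite cost form a polytope. The hyperplanes $n^i_t=0$ cut it into cells on which the cost is linear. Add $\varepsilon(m+1-i)$ to every $h^i_t$ and every finite $b^i_t$, and let $P$ be a vertex of a cell that is optimal for these costs. There are finitely many such vertices, so for small $\varepsilon>0$ the point $P$ is also optimal for the original costs.

The perturbed costs are positive and strictly ranked. A path that is not straight is then strictly dearer than its straight replacement. Hence all paths in a decomposition of $P$ are straight, and

$$0\le w^{i+1}_t\le w^i_t\quad\text{for all } i,t. \tag{15}$$

*Step 3: the rows up to $m_0+1$.* Let $1\le i\le m_0$. We claim that if $t\geq2$ and $w^{i+1}_t>0$, then $n^j_{t-1}=0$ for all $j\le i$.

Otherwise $n^j_{t-1}>0$, as item $j$ cannot be backlogged. Then some path from a period $u<t$ serves a demand for item $j$ in period $t$ or later. Another path starts in period $t$ and serves an item $j'>i$, or carries unused capacity. Exchange the starting periods of small equal amounts of these paths. The first saves $\sum_{l=u}^{t-1}h^j_l$ per unit. The second loses at most $\sum_{l=u}^{t-1}h^{j'}_l$, or nothing in the case of unused capacity. This contradicts optimality for the perturbed costs.

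Given $t\geq1$, let $l\ge t$ be the last period with $P^{i+1}_l=P^{i+1}_t$. Then $n^j_l=0$ for all $j\le i$, by the claim if $l<T$ and by (14) if $l=T$. Summing (12) gives $P^{i+1}_t=CY_l-D^i_{1l}$, whose residue is in $\Theta^{i+1}$.

*Step 4: the remaining rows.* Form a graph on the index pairs $(i,t)$ of $P$. Join $(i,t-1)$ and $(i,t)$ by a horizontal edge if $w^i_t=0$. Join $(i,t)$ and $(i+1,t)$ by a vertical edge if $n^i_t=0$. Every component meets row $1$ or column $0$. Otherwise its entries could all be shifted slightly in either direction within the same cell, and $P$ would not be a vertex.

For $i\ge m_0+2$, take a path from $(i,t)$ that ends on first reaching row $m_0+1$ or column $0$, and has as few vertical edges as possible. It never goes up from row $j+1$ to row $j$, along row $j$, and down again. Indeed by (15) those horizontal edges are also present in row $j+1$, which would save two vertical edges. So all downward steps precede all upward steps.

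The value of $P$ is constant along horizontal edges. A vertical edge between rows $j$ and $j+1$ in column $l$ gives $P^j_l=P^{j+1}_l+d^j_{1l}$. Thus $P^i_t$ equals the value at the end of the path, plus at most one term $d^j_{1\beta_j}$ for each $j\ge m_0+2$, minus at most one term $d^j_{1\alpha_j}$ for each $j\ge m_0+1$. The end value is an integer with residue in $\Theta^{m_0+1}$. So $P^i_t$ is an integer with residue in $\Theta^i$. □

We now apply the construction of Conforti et al. [3], in a form suited to our costs. An integer $P$ is represented by the function $\theta\mapsto\lceil(P-\theta)/C\rceil$ on $\mathbb Z$. This function is nonincreasing, falls by one between $\theta-1$ and $\theta$ exactly when $\theta\equiv P\pmod C$, and has sum $P$ over $\theta=0,\dots,C-1$. With real variables $Y_t$ and $p^i_t(\theta)$, consider

$$\min\ \sum_{i=1}^m\sum_{t=1}^{T-1}\sum_{\theta=0}^{C-1}\varphi^i_t\big(p^i_t(\theta+d^i_{1t})-p^{i+1}_t(\theta)\big)+\sum_{t=1}^Tq_t(Y_t-Y_{t-1}) \tag{16}$$

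$$p^i_t(\theta+C)=p^i_t(\theta)-1 \tag{17}$$

$$p^i_t(\theta-1)\ge p^i_t(\theta),\ \text{ with equality if } \theta\bmod C\notin\Theta^i \tag{18}$$

$$p^i_t(\theta)\ge p^i_{t-1}(\theta),\qquad p^i_T(\theta+d^i_{1T})=p^{i+1}_T(\theta) \tag{19}$$

$$p^1_t(0)=Y_t,\qquad p^i_0(0)=p^i_0(C-1)=0 \tag{20}$$

$$Y_0=0,\qquad 0\le Y_t-Y_{t-1}\le v_t. \tag{21}$$

The constraints are imposed for all $\theta\in\mathbb Z$ and all $i,t$ for which they are defined. The equations in (17) and (18) are used to eliminate variables, and identical terms in (16) are combined. Each term $\varphi^i_t(\cdot)$ is linearized by writing its argument as the difference of two nonnegative variables, the second being zero if $b^i_t=\infty$.

**Theorem 7** *Under* (i) *and* (ii), *the linear program* (16)–(21) *has*

$$O\big(mT\min\{C,T\}+kT\min\{C,(T+1)^{2k}\}\big)$$

*constraints and variables. If $\eta$ is required to be at least the first sum in* (16), *the projection onto $(y,\eta)$ is $\operatorname{conv}(X)$. If $(Y,p)$ is an optimal solution, the batch vector with cumulative sums $\lfloor Y_t\rfloor$ is optimal for $FAM^*\text{-}B$.*

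*Proof* By (17) and (18), the function $p^i_t$ is determined by $|\Theta^i|$ values. A difference $p^i_t(\theta+d^i_{1t})-p^{i+1}_t(\theta)$ has at most $|\Theta^i|+|\Theta^{i+1}|+1$ constant pieces on $0\le\theta<C$. So the size is $O(T\sum_i|\Theta^i|)$, which gives the stated bound.

Next consider integer solutions. An integer function satisfying (17) and (18) falls exactly once in any $C$ consecutive steps. It therefore represents the integer $P^i_t=\sum_{\theta=0}^{C-1}p^i_t(\theta)$, whose residue lies in $\Theta^i$, and every such integer is represented in this way. Constraints (19) and (20) then say precisely that (13) and (14) hold.

The function $\theta\mapsto p^i_t(\theta+d^i_{1t})$ represents $P^i_t-d^i_{1t}$. So the $C$ differences in (16) for a given pair $i,t$ are all nonnegative or all nonpositive, and their sum is $n^i_t$. Their total cost is thus $\varphi^i_t(n^i_t)$. By Lemma 6, for integer $y$ the least value of the first sum in (16) over integer $p$ is $F(y)$. Hence the projection contains $X$, and so it contains $\operatorname{conv}(X)$.

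Finally take any solution of finite cost, and replace every value $a$ of $Y$ and $p$ by $\lfloor a+\tau\rfloor$. By Observation 3 this gives an integer solution, with batch vector $y^\tau$. A difference $\lfloor a+\tau\rfloor-\lfloor a'+\tau\rfloor$ is either zero or has the sign of $a-a'$, and its average over $\tau\in[0,1)$ is $a-a'$. Each $\varphi^i_t$ is linear on either side of zero, so the average of each term of (16) equals its original value. Hence the projection is contained in $\operatorname{conv}(X)$.

If the original solution is optimal, the rounded solutions are optimal for almost all $\tau$. They are constant on an interval $[0,\tau_0)$ with $\tau_0>0$, so the one for $\tau=0$ is optimal. □

Given the optimal batch vector, one transportation problem yields the production plan.

**Corollary 8** *$FAM^*\text{-}B$ has a tight linear program of size $O(mTC)$, and one of size $O(mT^2+T^{2k+1})$ for each fixed $k$.*

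For $k=0$ we recover the $O(mT^2)$ bound of [2].

## 4 Problems violating the cost conditions

With time-invariant costs and no backlogging, a ranking of the items always exists. With backlogging, the storage costs and the backlogging costs each define a ranking, and (ii) asks that they agree. This requirement cannot be removed.

**Theorem 9** *$FAM\text{-}B$ is $\mathcal{NP}$-hard, even if $C=3$, $v_t\le1$, and the costs $h^i_t=h^i$ and $b^i_t=b^i$ are positive, finite and time-invariant.*

*Proof* We reduce from the following $\mathcal{NP}$-complete problem [6]. There are $N$ elements and $N$ triples of elements, and each element lies in exactly three triples. The question is whether some of the triples partition the elements.

Number the elements by $\alpha\in\{N+1,\dots,2N\}$ and the triples by $\beta$ in the same range. Let $W=24N$, and number the periods $-W,\dots,W$. One batch is allowed in period $\alpha-W$, at cost $3\alpha^2$, for each element $\alpha$. One batch is allowed in period $W-\beta$, at cost $3\beta^2$, for each triple $\beta$. No other batches are allowed.

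Item $0$ has unit demand in each period $\alpha-W$, and $h^0=b^0=4N^2$. For each pair $(\alpha,\beta)$ with element $\alpha$ in triple $\beta$ there is a further item. It has a single unit of demand, in period $t=\lfloor t^*\rfloor$, and costs $h=2\alpha+\varepsilon$ and $b=2\beta$, where

$$t^*=\frac{\alpha-\beta}2+W\,\frac{\beta-\alpha}{\alpha+\beta},\qquad \varepsilon=\frac{2(\alpha+\beta)(t^*-t)}{t+W-\alpha}.$$

As $|\beta-\alpha|/(\alpha+\beta)<1/3$, we have $|t|<10N$. So $t$ lies after all the element periods and before all the triple periods. Also $t+W-\alpha>12N$, and hence $0\le\varepsilon<1$.

Call $c_j(u)+q_u/3$ the *full cost* of supplying a unit of order $j$ from period $u$. For item $(\alpha,\beta)$ put $\pi=2\beta(W-t)-\beta^2$. The definition of $t^*$ gives

$$\pi-\big(2\alpha(t+W)-\alpha^2\big)=2(\alpha+\beta)(t^*-t)=\varepsilon(t+W-\alpha).$$

Therefore the full costs of this item from element $\alpha'$ and from triple $\beta'$ are, respectively,

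$$\pi+(\alpha'-\alpha)^2-\varepsilon(\alpha'-\alpha)\qquad\text{and}\qquad\pi+(\beta'-\beta)^2.$$

The minimum is $\pi$, and it is attained only at element $\alpha$ and at triple $\beta$. The full cost of a demand for item $0$ is smallest only in its own period.

The cost of a plan is the sum of the full costs, plus $q_u/3>0$ for each unused unit of capacity in a batch of period $u$. Let $\Lambda$ be the sum of the minimum full costs of all demands. A plan costs at most $\Lambda$ if and only if every batch is full, item $0$ is supplied on time, and each item $(\alpha,\beta)$ is supplied only from $\alpha$ and $\beta$.

In such a plan, the batch of a triple, if it is produced, contains all three of that triple's items. The batch of an element contains one unit of item $0$ and two units of the element's three items. So each element lies in exactly one triple whose batch is produced, and these triples form a partition. Conversely, a partition gives such a plan. □

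Levi et al. [9] showed that the ranking cannot be dropped when there is no backlogging. The next result shows that (i) cannot be dropped either, although it is not needed for a single item [19].

**Proposition 10** *Without* (i), *the problem is $\mathcal{NP}$-hard for two items that satisfy* (ii) *and cannot be backlogged.*

*Proof* A knapsack instance consists of positive integers $a_l,w_l$ for $1\le l\le N$, and $A,W$. It asks for a set $R$ with $\sum_{l\in R}a_l\ge A$ and $\sum_{l\in R}w_l\le W$. Put

$$C=1+\max_la_l,\quad \rho=W+1,\quad E=\rho\sum_l(C-a_l),\quad K=E+W+1,\quad \Lambda=NK+E+W.$$

Take $T=2N$ and $v_t=1$. Item 1 has demand $C-a_l$ in period $2l$, and item 2 has demand $A$ in period $T$. The batch costs are $q_{2l}=K$ and $q_{2l-1}=K+w_l+\rho(C-a_l)$. Both items have unit production cost $0$ in odd periods and $\rho$ in even periods. Storage is free, except that item 1 costs $\Lambda+1$ per unit at the end of an even period. Absorbing the common production costs into the storage costs preserves (ii).

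For fixed batches there is an integer optimal plan. If it costs at most $\Lambda$, it holds no stock of item 1 at the end of an even period. It therefore has a batch in each pair of periods $\{2l-1,2l\}$, and only one, because $(N+1)K>\Lambda$.

Let $R$ index the pairs whose batch is in the odd period. The cost is $NK+E+\sum_{l\in R}w_l$, plus $\rho$ for each unit of item 2 made in an even period. As $\rho>W$, this is at most $\Lambda$ exactly when $\sum_{l\in R}w_l\le W$ and item 2 is made entirely in odd periods. The latter is possible exactly when $\sum_{l\in R}a_l\ge A$. □

## 5 Further remarks and observations

Theorems 3 and 4 cover costs that are not of the form (7). One example is a quadratic penalty $c_j(u)=\omega_j(u-t_j)^2$ around a due date $t_j$, with an arbitrary weight $\omega_j\ge0$ for each order. The difference of two such functions is convex or concave, so Observation 1 applies. Another is a single item with nonnegative storage costs in which each order has its own release date and deadline. There the exchange of $t_2$ and $t_3$ in (X) is feasible and free.

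Integer upper and lower bounds on the number of batches in any interval of periods are preserved by the rounding in Observation 3. They can therefore be added to (10) and to (16)–(21) without losing tightness. They also leave the problem polynomially solvable, by the separation result in Theorem 4.

After scaling $P$ by $1/C$ and introducing the variables $P^{i+1}_t+s^i_t$, the relaxation (11)–(14) with $y$ variable becomes a mixed integer dual network problem. So Lemma 6 together with Zambelli's theorem [21] gives a second proof that $FAM^*\text{-}B$ is strongly polynomial. We know of no such formulation for general costs satisfying (V) and (X).

Two questions remain. First, Theorem 7 does not give a linear program of polynomial size when both $k$ and $C$ are large, and we do not know whether one exists. Second, it was asked in [2] whether the problem without backlogging has a combinatorial algorithm that is faster than linear programming. The algorithm of Theorem 3 is combinatorial, but we do not claim that it is faster, and we have not tested it computationally.
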